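# Differentially Private Vertical Federated Clustering with Near-Optimal Ratio and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Several organizations often hold different attributes of the same $n$ users and want an untrusted server to cluster the joined records. Li, Wang and Li gave a one-round differentially private $k$-means protocol for this setting. Its proved approximation ratio is at least 10, and with $S$ parties and $M$ sketch repetitions its additive error contains the term $k^{1.5S}n/\sqrt M$. Under the same trust assumptions, we give a one-round, polynomial-time protocol whose ratio is within a factor $1+\eta$ of any non-private algorithm and whose additive error does not depend on $S$. Up to logarithmic factors, the error due to privacy matches the best published polynomial-time bound for a trusted curator at this ratio. The error due to limited communication decays as $n/M$. We also prove a lower bound, which shows that this communication term is optimal up to logarithmic factors whenever $k$ or $S$ is constant.

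## 1 Introduction

A bank, an insurer and a retailer may serve the same customers and yet be unable to pool their records. *Vertical federated learning* (VFL) lets such parties train a model on all their attributes, and *differential privacy* (DP) limits what the coordinating server learns about any one customer.

Li, Wang and Li [1] studied $k$-means in this setting. In their protocol, every party sends private local centers together with Flajolet–Martin sketches of its local clusters. The sketches use hash keys that the parties share and hide from the server. The server estimates a weight for each of the $k^S$ combinations of local centers and clusters this grid. To our knowledge, their utility theorem has not been improved in this model.

That theorem has three weaknesses. Rounding to the grid loses a constant factor, the estimation error grows exponentially with $S$, and halving that error takes four times the communication. We remove all three.

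| | Ratio | Error from privacy | Error from communication | Bits sent by party $\ell$ |
|---|---|---|---|---|
| [1] | $2\beta_{priv}+4\beta_0+4\beta_0\beta_{priv}$ | $S\lambda_{priv}+\frac{m^2S^2k^{1.5S+1}}{\epsilon\sqrt\omega}$ | $\frac{m^2k^{1.5S}n}{\sqrt{\omega M}}$ | $k(M+m_\ell)$ |
| Thm. 6(a) | $(1+\eta)\beta_0$ | $\frac{m(k\sqrt m+k^{O_\eta(1)})}{\epsilon}$ | $\frac{mk\min\{k,m\}n}{M}$ | $M+mm_\ell$ |
| Thm. 6(b) | $2^{O(1/\eta)}$ | $\frac{k^{1+\eta}m^{1.5}}{\epsilon}$ | $\frac{mk\min\{k,m\}n}{M}$ | $M+mm_\ell$ |

**Table 1.** Guarantees for records in $[-1,1]^m$, omitting logarithms and constants that depend on $\eta$. Party $\ell$ holds $m_\ell$ attributes, and $\omega$ is the failure probability. The non-private algorithm has ratio $\beta_0$. The private local algorithm used in [1] has ratio $\beta_{priv}$ and additive error $\lambda_{priv}$.

**Our contributions.**

- We give a one-round protocol with ratio $(1+\eta)\beta_0$ and additive error independent of $S$ (Theorem 6). For constant $k$, the ratio falls from about 10 to $1+\eta$. Privacy is information-theoretic.
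- For few parties, we replace the factor $\min\{k,m\}$ in Table 1 by $S$ (Theorem 7).
- We show that additive error $\lambda$ on the unit ball requires $\Omega(\min\{n,kn/\lambda\})$ bits per party, at any finite ratio, even with interaction and without privacy (Theorem 8).

**Roadmap.** Section 2 collects the tools we need, and Section 3 describes the model and the framework. Section 4 gives the encoding and the main theorem. Sections 5 and 6 treat few parties and the lower bound. Section 7 discusses related work, and Section 8 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 Differential Privacy

Two datasets are *neighbors* if one is obtained from the other by adding a user.

**Definition 1 ([2]).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in O]\le e^\epsilon\Pr[\mathcal A(X')\in O]+\delta$ for all neighbors $X,X'$ and all events $O$.

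The parameters add under composition and are preserved by post-processing. The Rényi divergence of order $q>1$ is $D_q(P_1\|P_2)=\frac1{q-1}\ln\mathbb E_{P_2}(dP_1/dP_2)^q$. Throughout the paper we fix
$$q=1+4\ln(2/\delta)/\epsilon .$$

**Fact 2.1 ([3]).** If $D_q(\mathcal A(X)\|\mathcal A(X'))\le\epsilon/4$ for all neighbors, then $\mathcal A$ is $(\epsilon/2,\delta/2)$-DP.

### 2.2 $k$-means Clustering

Let $X$ have rows $x_i$. Write $\mathrm{cost}_X(C)=\sum_i\mathrm{dist}(x_i,C)^2$, and let $\mathrm{OPT}$ be its minimum over sets of at most $k$ centers. A solution is *$(\beta,\lambda)$-approximate* if it costs at most $\beta\,\mathrm{OPT}+\lambda$.

An *assignment* is a nonnegative matrix $A$ with one row per user and $k$ columns. It is *stochastic* if every row sums to 1. Ignoring zero columns, define
$$n_j=\sum_iA_{ij},\qquad \bar x_j=\frac1{n_j}\sum_iA_{ij}x_i,\qquad \Phi_X(A)=\sum_{i,j}A_{ij}\|x_i-\bar x_j\|^2 .$$
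For any centers $c_j$,
$$\sum_{i,j}A_{ij}\|x_i-c_j\|^2=\Phi_X(A)+\sum_jn_j\|c_j-\bar x_j\|^2. \tag{1}$$
In particular, $\Phi_X$ is monotone in $A$.

A *random projection* is a $d\times m$ matrix $\Pi$ with independent $N(0,1/d)$ entries. We write $Z$ for the dataset of points $z_i=\Pi x_i$.

**Fact 2.2 ([4, Theorem 1.3]).** For $\gamma\in(0,1/4)$, dimension $d=O(\gamma^{-2}\log(k/\gamma))$ suffices for the following. For every finite $X$, with probability at least $0.98$, every partition $A$ into $k$ parts has $\Phi_X(A)\le(1+\gamma)\Phi_Z(A)$.

We need a version for fractional assignments, and one for smaller $d$. The latter adapts an argument of Cohen et al. [5].

**Lemma 1.** Let either $\alpha=1+\gamma$ with a suitable $d=O(\gamma^{-2}\log(k/\gamma))$, or $\alpha=400(200k^2)^{2/d}$ with any $d\ge1$. Each of the following holds with probability at least $0.98$.

1. For a fixed set $C$ of at most $k$ centers, $\alpha^{-1}\mathrm{cost}_X(C)\le\mathrm{cost}_Z(\Pi C)\le\alpha\,\mathrm{cost}_X(C)$.
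2. For all stochastic $A$ simultaneously, $\Phi_X(A)\le\alpha\max\{\Phi_Z(A),\mathrm{OPT}\}$.

### 2.3 Poisson Processes

A Poisson process with finite intensity measure $\mu$ consists of $\mathrm{Poisson}(|\mu|)$ independent draws from $\mu/|\mu|$, where $|\mu|$ is the total mass. Independent superposition, thinning, marking and mapping all preserve this form. If $Y$ is such a process, then
$$\mathbb E\prod_{y\in Y}f(y)=\exp\int(f-1)\,d\mu. \tag{2}$$
Let $f$ take values in $[0,1]$ and let $\gamma\le1$. By (2), the deviation $\Sigma=\sum_Yf-\int f\,d\mu$ has $\mathbb Ee^{\pm\gamma\Sigma}\le\exp(\gamma^2\int f\,d\mu)$. Hence
$$\Pr\Big[|\Sigma|>\gamma\int f\,d\mu+\tau/\gamma\Big]\le2e^{-\tau}. \tag{3}$$

## 3 Overview of Problem and Approach

### 3.1 Problem Formulation

**Vertical federated learning.** The matrix $X=[X^{(1)}|\cdots|X^{(S)}]$ has $m$ columns, and party $\ell$ holds $m_\ell\ge1$ of them. All parties know the user identifiers. Every row has norm at most a public $\Lambda$, so the cube $[-1,1]^m$ of [1] is covered by $\Lambda=\sqrt m$. Outside theorem statements and the lower bound, we rescale to $\Lambda=1$. We let $n$ be a public upper bound on the number of users. It can be obtained from a noisy count, as in [1].

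**Security model.** As in [1], the parties share a random string that the server does not know, and no party colludes with the server. In [1], an ideal keyed hash function supplies this string. Each party sends one message, and the server's entire view must be $(\epsilon,\delta)$-DP. We also use public random parameters, which are independent of the data and are not counted as communication. Privacy holds for every value of these parameters.

**Conventions.** We take $\epsilon,\eta\in(0,1]$ and $\delta,\omega\in(0,1/2]$. The server has a $(\beta_0,0)$-approximate algorithm $\mathcal A_0$, with $\beta_0$ at most an absolute constant. The notation $\tilde O$ hides factors depending on $\eta$ and fixed powers of $L=\ln(nm/(\delta\omega))$. Local computation uses real arithmetic, but messages are bit strings.

### 3.2 Challenge and Main Ideas

To avoid the $k^S$ grid, the server must learn where the joined records lie, although no party knows a joined record. We use the fact that a linear function of a record is a sum of local terms. With their shared string, the parties can reveal such a sum modulo 1, and nothing else, for a secretly sampled user. They can also hide these reports among uniformly random *phantom* reports.

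A modular report is consistent with infinitely many positions. We attach a linear checksum, with which the server can find the true position provided it searches only near $k$ known centers. Reports come at all scales, so the server can sample users with a precision proportional to their distance from those centers. Clustering this sample gives better centers, which in turn decode the next batch more precisely. All batches are sent at once, so the refinement needs no interaction.

### 3.3 The Overall Framework

Let $1/\gamma$ be an integer above a large absolute constant. We use two settings, each with the corresponding $\alpha$ from Lemma 1. In both, put $K=k(6/\gamma)^d$.

- **Fine:** $\gamma=\Theta(\eta)$ and $d=O(\gamma^{-2}\log(k/\gamma))$. Then $\alpha=1+\gamma$ and $K=O_\eta(k^{O_\eta(1)})$.
- **Coarse:** $\gamma$ is an absolute constant and $d=\max\{1,\lceil\eta\ln k/\ln(6/\gamma)\rceil\}$. Then $\alpha=2^{O(1/\eta)}$ and $K=O(k^{1+\eta})$.

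For large enough constants $c_\eta$ and $c$, set
$$R=c_\eta\sqrt L,\qquad T=\lceil\log_2(nR^2)\rceil,\qquad Q=\lceil c\ln(1/\omega)\rceil .$$
Let $\mathbb B\subset\mathbb R^d$ be the ball of radius $R$ about the origin.

There are $Q$ *trials* of $T+1$ batches each, and $Q$ further *evaluation batches*. The public parameters are independent of one another:

- Each trial and each evaluation batch has a random projection $\Pi$.
- Each batch has a checksum key $\psi$, uniform in $[0,1)^d$.
- Let $m'\in[m,2m)$ be a power of two. Take $m$ columns of the $m'\times m'$ Hadamard matrix and multiply each by a random sign, as in [6]. Call the rows $g_1,\dots,g_{m'}\in\{\pm1\}^m$. For uniform $a$, $\mathbb E\,g_ag_a^\top=I$.

**Algorithm 1 (Private vertical federated clustering).**

1. *Center domain.* The parties send the messages of Section 3.4, which determine a set $\mathcal V\subseteq\mathbb R^m$.
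2. *Reports.* In the same round, they send all batches (Algorithm 2).
3. *Trials.* In each trial, the server starts with $F=\{0\}\subset\mathbb R^d$.
   - (a) For each of the first $T$ batches in turn, it decodes the batch using $F$ (Algorithm 3). It runs $\mathcal A_0$ on the decoded positions and replaces $F$ by the result, projected onto $\mathbb B$.
   - (b) It decodes the last batch using $F$ and obtains triples $(y,a,v)$. Let $\hat b_j$ be the average of $vg_a$ over the triples whose $y$ lies in the $j$-th Voronoi cell of $F$.
   - (c) The trial's $j$-th center $c_j$ is the point of $\mathcal V$ nearest to $\hat b_j$, projected onto the unit ball. If the cell is empty, $c_j=0$.
4. *Selection.* For each trial's solution $C$ and each evaluation batch, the server takes $F$ to be $\Pi C$ projected onto $\mathbb B$, and decodes positions $Y$. It scores $C$ by the median of $\mathrm{cost}_Y(F)$ over these batches, and outputs the solution with the least score.

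### 3.4 Private Center Domain

Estimating a mean in $\mathbb R^m$ from scalar reports would cost a factor $m$. The set $\mathcal V$ reduces this factor.

**Definition 2.** A set $\mathcal V$ is a *$(\chi,\lambda_{\mathcal V})$-center domain* if every assignment $A$ with row sums at most 2 satisfies
$$\sum_jn_j\,\mathrm{dist}(\bar x_j,\mathcal V)^2\le\chi\,(\Phi_X(A)+\mathrm{OPT})+\lambda_{\mathcal V}.$$

Put $\kappa=\min\{k,m\}$, choose an integer $r\in[\kappa,m]$, and set
$$t=\min\{m,k+k/\gamma\},\qquad r'=\max\{r,\lceil16t+32\ln(40/\omega)\rceil\},\qquad w^2=2q+\sqrt{2r'q/\epsilon}.$$
The parties draw secret standard Gaussian matrices $G$ and $N$ with $r'$ rows. Each party sends its own columns of $W=GX+wN$, clipped and rounded to $\tilde O(1)$ bits per entry. The server lets $\mathcal V$ be the span of the top $t$ right singular vectors of the received matrix.

**Lemma 2.** These messages are $(\epsilon/2,\delta/2)$-DP. With probability at least $1-\omega/10$, $\mathcal V$ is a center domain with $\chi=O(\gamma)$ and $\lambda_{\mathcal V}=\tilde O(km/(\epsilon\sqrt r))$.

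The privacy of Gaussian sketches is known [7, 8]. We include the short calculation for completeness.

## 4 Private Report Encoding and Decoding

### 4.1 Encoding

Let $\mathcal R=\{e^{h\gamma}:h\in\mathbb Z\}\cap[1/(3n),2R]$ be the set of scales, and put $s_\rho=2\gamma\rho/\sqrt d$ for $\rho\in\mathcal R$. Given a communication parameter $M\ge1$, set
$$\nu=\min\{M/n,\ \epsilon\sqrt\kappa\},\qquad \bar\nu=Q(T+2)|\mathcal R|\gamma\nu,\qquad \theta=q(1+6\bar\nu/\epsilon),\qquad p=\frac n{2\theta}.$$
The error of the protocol will be governed by
$$\mathcal E=K\sqrt\kappa/\epsilon+k\kappa n/M .$$
Note that $\theta=\tilde O(\sqrt\kappa/\epsilon)$, $k\kappa/\nu\le\mathcal E$ and $\mathcal E\ge1$.

If $p<1$ or $k>n$, the parties send nothing and the server outputs the origin, at cost at most $n=\tilde O(\mathcal E)$. So we assume $p\ge1$ and $k\le n$. This also gives $1/\epsilon\le n$.

**Algorithm 2 (Encode).** A report consists of a *header* $(\text{batch},\rho,a)$, with $\rho\in\mathcal R$ and $a\in[m']$, and a *body* in $(\mathbb R/\mathbb Z)^{d+2}$. All random choices below come from the shared secret string.

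1. For each header and each user $i$, create $\mathrm{Poisson}(\gamma\nu/m')$ reports. For each of them, draw a dither $(U,U',U'')$ uniformly from $[-\frac12,\frac12)^{d+2}$. The report's *true position* is $y=\Pi x_i+s_\rho U$, and its body is
$$(\xi_1,\xi_2,\xi_3)=\Big(\frac y{s_\rho},\ \ \frac{\langle\psi,y\rangle}{s_\rho}+\frac{U'}p,\ \ \frac{\langle g_a,x_i\rangle}{4R}+\frac{U''}2\Big)\bmod1 .$$
2. For each header, create $\mathrm{Poisson}(n\gamma\nu/m')$ phantom reports with uniform bodies.
3. Put all reports in uniformly random order. Abort if there are more than $\lceil12n\bar\nu+\log_2(10/\omega)\rceil$.
4. Each body is a sum of $S$ local terms: party $\ell$ computes the part that is linear in its own attributes, and party 1 adds the part that is independent of the data. For each report, the parties add uniform masks that sum to zero modulo 1. They send the resulting shares, truncated to $\tilde O(1)$ bits. Party 1 also sends the headers.

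**Lemma 3.** The messages of Algorithm 2 are $(\epsilon/2,\delta/2)$-DP.

### 4.2 Decoding

The server refills the truncated bits at random and adds up the shares. For a set $F$ of centers, write $\Delta_F(y)=\max\{\mathrm{dist}(y,F),1/n\}$.

**Algorithm 3 (Decode a batch using $F$).** For each report in the batch:

1. Its *candidates* are the points $y\in s_\rho(\xi_1+\mathbb Z^d)$ with $\rho\le\Delta_F(y)\le e\rho$.
2. A candidate *passes* if $\xi_2-\langle\psi,y\rangle/s_\rho$ lies in $[-\frac1{2p},\frac1{2p})$ modulo 1.
3. If exactly one candidate $y$ passes, project it onto $\mathbb B$ and output $(y,a,v)$. Here $v=4R\xi_3$, with $\xi_3$ taken in $[-\frac12,\frac12)$.

We call the protocol without truncation or aborts the *ideal* protocol. In it, the decoded positions approximate the cost of every solution, with an error that shrinks as $F$ improves.

**Lemma 4.** In the ideal protocol, fix $\Pi$ such that all $z_i$ lie in $\mathbb B$. Let $F\subset\mathbb B$ be a set of at most $k$ centers, independent of the batch and its key. With probability at least $1-\frac1{100(T+1)}$, the decoded positions $Y$ satisfy
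$$\big|\nu^{-1}\mathrm{cost}_Y(C)-\mathrm{cost}_Z(C)\big|\le O(\gamma)\big(\mathrm{cost}_Z(C)+\mathrm{cost}_Z(F)\big)+\tilde O(\mathcal E)$$
for all sets $C\subset\mathbb B$ of at most $k$ centers.

### 4.3 Privacy, Utility and Communication Cost

**Privacy guarantee.** Steps 1 and 2 of Algorithm 1 use independent secret randomness. Composing Lemmas 2 and 3 gives the following.

**Theorem 5.** The server's view in Algorithm 1 is $(\epsilon,\delta)$-DP.

**Final utility.** Our main result is the next theorem.

**Theorem 6.** Let $\kappa=\min\{k,m\}$, $M\ge1$ and $\kappa\le r\le m$. For any number of parties and any split of the attributes, Algorithm 1 has party $\ell$ send a single message of $\tilde O(M+rm_\ell)$ bits. With probability at least $1-\omega$, its output is $(\beta,\lambda)$-approximate, where

(a) in the fine setting,
$$\beta=(1+\eta)\beta_0,\qquad\lambda=\Lambda^2\,\tilde O\Big(\frac{km/\sqrt r+k^{O_\eta(1)}}\epsilon+\frac{k\kappa n}M\Big);$$

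(b) in the coarse setting,
$$\beta=2^{O(1/\eta)},\qquad\lambda=\Lambda^2\,\tilde O\Big(\frac{km/\sqrt r+k^{1+\eta}\sqrt\kappa}\epsilon+\frac{k\kappa n}M\Big).$$

For fixed $\eta$, the protocol runs in polynomial time apart from $\tilde O(1)$ calls to $\mathcal A_0$.

With $r=m$, the privacy term in (a) is $\tilde O((k\sqrt m+k^{O_\eta(1)})/\epsilon)$. This is the bound that Ghazi, Kumar and Manurangsi [9] obtain with a trusted curator. In (b), the term is $\tilde O(k^{1+\eta}\sqrt m/\epsilon)$, and it is $\tilde O(k\sqrt m/\epsilon)$ once $m\ge k^{1+2\eta}$. For comparison, even a trusted curator needs error $\tilde\Omega(k\sqrt m)$ at constant ratio when $\delta$ is small and $m=\Omega(\log k)$ [10].

**Communication cost.** The choice $r=\kappa$ gives messages of $\tilde O(M+km_\ell)$ bits, which is within logarithmic factors of the budget of [1] or below it. The term $km/\sqrt r$ is then at most $km$. On the cube this contributes $km^2/\epsilon$, still below the term $m^2S^2k^{1.5S+1}/\epsilon$ in Table 1.

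## 5 Improving Utility with Few Parties

When $S<k$, it is better to build the center domain from private local centers. In [1] the users are rounded to a grid of such centers. We round only the $k$ final centers.

Suppose that each party has a private $(\beta_{priv},\lambda_{priv})$-approximate algorithm whose centers have $\tilde O(1)$ bits per coordinate. Its runs share the budget $(\frac\epsilon{2S},\frac\delta{2S})$ equally, and $\lambda_{priv}$ is an error bound that all of them meet with probability at least $1-\frac\omega{10S}$. We set $\kappa=S$ and use $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_S$, defined as follows.

- **Fine setting.** Party $\ell$ sends solutions with $(k+1)^h$ centers, for $h=1,\dots,1/\gamma$. The set $\mathcal V_\ell$ consists of all averages of $1/\gamma$ of these centers, with repetition allowed.
- **Coarse setting.** Party $\ell$ sends one solution $\mathcal V_\ell$ with $k$ centers.

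**Theorem 7.** This variant is $(\epsilon,\delta)$-DP. With probability at least $1-\omega$, its output is $(\beta,\lambda)$-approximate with
$$\lambda=O_\eta(S\lambda_{priv})+\Lambda^2\,\tilde O\big(K\sqrt S/\epsilon+kSn/M\big).$$

(a) In the fine setting, if $\beta_{priv}\le1+\gamma$, then $\beta=(1+\eta)\beta_0$. Party $\ell$ sends $\tilde O(M+k^{O_\eta(1)}m_\ell)$ bits.

(b) In the coarse setting, if $\beta_{priv}=O(1)$, then $\beta=2^{O(1/\eta)}$. Party $\ell$ sends $\tilde O(M+km_\ell)$ bits.

The algorithms of [9] meet both hypotheses. For (a), their running time is exponential in the number of local centers.

## 6 A Communication Lower Bound

**Theorem 8.** There is an absolute constant $c>0$ with the following property. Let $k\ge5$, and fix a party $\ell$ with $m-m_\ell\ge8\ln k$. Put $\Gamma=\Lambda^2/2$ if the records range over the ball of radius $\Lambda$, and $\Gamma=\min\{m_\ell,m-m_\ell\}$ if they range over $[-1,1]^m$. Let $k\le cn$ and $0<\lambda\le c\Gamma n$.

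Suppose that a protocol is $(\beta,\lambda)$-approximate with probability at least $0.9$ on every input with $n$ users, for some finite $\beta$. Then, in the worst case, party $\ell$ exchanges
$$\Omega\big(\min\{n,\ k\Gamma n/\lambda\}\big)$$
bits with the server. This holds with shared randomness, with any number of rounds, and without privacy.

To reach an error $\lambda$ that is at least twice their privacy terms, Theorems 6 and 7 need $M=\tilde O(k\kappa\Lambda^2n/\lambda)$. On the ball, this is optimal up to logarithms when $k$ is constant (Theorem 6) or $S$ is constant (Theorem 7). The same holds on the cube for a party with $\min\{m_\ell,m-m_\ell\}=\Omega(m)$. The remaining bits describe the center domain, and their number depends only polylogarithmically on $n$.

## 7 Related Work

**Vertical federated clustering.** The closest work is [1], which makes the grid construction of Ding et al. [11] private. Cohen-Addad et al. [12] build private vertical clustering on pattern counting, a generalization of randomized response. Mazzone et al. [13] run Lloyd iterations under homomorphic encryption, with interaction and communication linear in $n$. Huang et al. [14] prove an $\Omega(n)$ communication lower bound for constructing a vertical coreset. Theorem 8 concerns the easier task of finding centers and allows additive error.

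**Masking, sampling and dummy messages.** Our masked sums are the simplest private simultaneous messages protocol [15]. The general constructions of [15] could evaluate an entire central mechanism, but their messages grow with its whole input, and their efficient version for general circuits is only computationally secure. Poisson noise, uniform dummies and sampling are established tools for shuffled counting and histograms [16–18]. Our contribution is a report that is linear in the record, together with a decoder that refines its own precision.

**Differentially private $k$-means.** We follow the project, cluster and lift outline of [9]. Chang et al. [19] and Dupré la Tour et al. [20] carry it out in one round when each sender holds a whole record. Matching precision to the distance from a rough solution goes back to Har-Peled and Mazumdar [21]. Selection by a median over independent projections also appears in Andersson et al. [22]. The proof of Theorem 7(a) uses a pigeonhole argument of Feldman, Schmidt and Sohler [23] and the averaging lemma of Inaba, Katoh and Imai [24].

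## 8 Conclusion

With a shared secret string, one short message per party achieves essentially the non-private approximation ratio for $k$-means, with an additive error that does not grow with the number of parties. When both $k$ and $S$ are large, a factor $\min\{k,S\}$ remains between our upper and lower bounds on communication. Our results are theoretical: the hidden constants are large, and we have not evaluated the protocol experimentally.

## Appendix A: Proofs

### A.1 Privacy proofs

**Proof of Lemma 2 (privacy).** The rows of $W$ are independent draws from $N(0,X^\top X+w^2I)$. Neighboring covariances differ by $xx^\top$ with $\|x\|\le1$. After a linear change of variables, two neighboring row distributions therefore differ in one coordinate only, where their variances are $1+u$ and $1$ with $|u|\le w^{-2}\le1/(2q)$. Their divergence is
$$-\frac12\ln(1+u)-\frac{\ln(1-(q-1)u)}{2(q-1)}\le\frac{qu^2}2,$$
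because $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$. The total over $r'$ rows is at most $r'q/(2w^4)\le\epsilon/4$, so Fact 2.1 applies. Clipping and rounding are post-processing. ∎

**Proof of Lemma 3.** Fix the public parameters. Given the multiset of reports, their order is uniform, and the shares of each body are uniform subject to their sum. The transcript, including truncation and the abort decision, is thus a post-processing of this multiset.

The multiset is a Poisson process. We take densities with respect to counting measure on headers and uniform measure on bodies. The phantoms contribute intensity $n\gamma\nu/m'$ everywhere.

In a user's report, $\xi_1$ is uniform and determines $U$. Given $\xi_1$, the coordinates $\xi_2$ and $\xi_3$ are independent and uniform on arcs of lengths $1/p$ and $1/2$. So one user contributes intensity at most $2p\gamma\nu/m'$ at any point, which is $1/\theta$ times the phantom intensity. That user's total intensity is $\bar\nu$.

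Let $f_1=(1+u)f_2$ and $f_2$ be the intensities for two neighbors, in either order. Then $|u|\le1/\theta\le1/q$ and $\int f_2|u|=\bar\nu$. The likelihood ratio is $e^{-\int f_2u}\prod(1+u)$, with the product taken over the reports. By (2) and Taylor's theorem,
$$D_q=\frac1{q-1}\int f_2\big((1+u)^q-1-qu\big)\le\frac{eq}2\int f_2u^2\le\frac{eq\bar\nu}{2\theta}\le\frac\epsilon4 .$$
Fact 2.1 completes the proof. ∎

### A.2 Utility proofs

**Proof of Lemma 1.** For $x\ne0$, the ratio $\|\Pi x\|^2/\|x\|^2$ has mean 1 and variance $2/d$. It falls below $\tau<1$ with probability at most $(\tau e^{1-\tau})^{d/2}$. We say that $x$ *contracts* in that event. Take $\tau=1-\gamma/4$ in the first case of the lemma, and $\tau=e^{-1}(200k^2)^{-2/d}$ in the second. The contraction probability is then at most $\gamma/(400k)$ and $1/(200k^2)$, respectively.

*Part 1.* Keep each user assigned to its nearest center in $C$. The projected cost of this assignment has mean $\mathrm{cost}_X(C)$ and standard deviation at most $\sqrt{2/d}\,\mathrm{cost}_X(C)$. The upper bound follows with probability $0.99$, from Chebyshev's inequality in the first case and Markov's in the second.

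Call $i$ bad if $x_i-c$ contracts for some $c\in C$. By Markov's inequality, with probability $0.99$ the bad users carry at most a fraction $\gamma/4$ of $\mathrm{cost}_X(C)$ in the first case, and $1/2$ in the second. The other users give the lower bound with factor $(1-\gamma/4)^2$ or $\tau/2$. Each is at least $1/\alpha$.

*Part 2, first case.* Fact 2.2 extends to multisets, by perturbing repeated points and letting the perturbation tend to zero. Apply it to $2^h$ copies of each point. This covers all stochastic $A$ with entries in $2^{-h}\mathbb Z$. These events decrease with $h$ and each has probability at least $0.98$, so their intersection does too. Continuity in $A$ gives the claim.

*Part 2, second case.* Write $X=X^*+X'$, where $X^*$ replaces each row by its optimal center, and let $Z^*,Z'$ be the projections. With probability $0.98$, no difference of optimal centers contracts and $\|Z'\|_F^2\le100\,\mathrm{OPT}$. The identity
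$$\Phi_X(A)=\sum_j\frac1{2n_j}\sum_{i,i'}A_{ij}A_{i'j}\|x_i-x_{i'}\|^2$$
then gives $\Phi_{X^*}(A)\le\Phi_{Z^*}(A)/\tau$. For stochastic $A$, the map $X\mapsto\sqrt{\Phi_X(A)}$ is a seminorm bounded by $\|X\|_F$. Hence
$$\sqrt{\Phi_X(A)}\le\sqrt{\mathrm{OPT}}+\tau^{-1/2}\big(\sqrt{\Phi_Z(A)}+10\sqrt{\mathrm{OPT}}\big).$$
The claim follows because $144/\tau\le\alpha$. ∎

**Proof of Lemma 2 (utility).** If $t=m$ there is nothing to prove. Otherwise write $X=X_t+X'$, where $X_t$ is the best rank-$t$ approximation. The matrix of optimal centers has rank at most $k$, so $\mathrm{OPT}\ge\sum_{i>k}\sigma_i(X)^2$. With $\|\cdot\|$ denoting the spectral norm, this gives
$$\|X'\|_F^2\le\mathrm{OPT},\qquad\|X'\|^2\le\gamma\,\mathrm{OPT}/k .$$

We use two standard bounds for a Gaussian matrix $G$ with $r'$ rows [25; 26, §10]. Each fails with probability at most $e^{-\tau^2/2}$.

- For a fixed matrix $D$, $\|GD\|\le\|D\|_F+(\sqrt{r'}+\tau)\|D\|$.
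- On a fixed subspace of dimension at most $t$, $\|Gu\|\ge(\sqrt{r'}-\sqrt t-\tau)\|u\|$ for all $u$.

Take $\tau=\sqrt{r'}/4$. Apply the first bound to $GX'$ and to $N$, and the second to the column space of $X_t$. The entries of $W$ are Gaussian with variance at most $n+w^2$. So, except with probability $\omega/40$, using $\tilde O(1)$ bits per entry changes $W$ by at most 1 in norm. All four events hold with probability at least $1-\omega/10$.

The received matrix is then $\tilde W=GX_t+N'$, where
$$\|N'\|^2=O\big(\mathrm{OPT}+r'\gamma\,\mathrm{OPT}/k+w^2(m+r')\big).$$
For a unit vector $u\perp\mathcal V$, we have $\|\tilde Wu\|\le\sigma_{t+1}(\tilde W)\le\|N'\|$. Therefore $\frac12\sqrt{r'}\,\|X_tu\|\le\|GX_tu\|\le2\|N'\|$. Let $P$ be the projection onto $\mathcal V$. Since $r'\ge k/\gamma$ and $w^2=\tilde O(\sqrt{r'}/\epsilon)$,
$$k\|X(I-P)\|^2=O\big(\gamma\,\mathrm{OPT}+kw^2(1+m/r')\big)=O(\gamma)\,\mathrm{OPT}+\tilde O\big(km/(\epsilon\sqrt r)\big).$$
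The last step uses $r\le r'=\tilde O(r)$ and $r\le m$.

Finally, column $A_j$ of an assignment with row sums at most 2 has $\|A_j\|^2\le2n_j$. Thus
$$\sum_jn_j\|(I-P)\bar x_j\|^2=\sum_j\frac{\|(I-P)X^\top A_j\|^2}{n_j}\le2k\|X(I-P)\|^2 .\qquad∎$$

**Proof of Lemma 4.**

*True positions.* Let $\Delta_i=\Delta_F(z_i)\in[1/n,2R]$. A true position at scale $\rho$ satisfies $\|y-z_i\|\le\gamma\rho$, and $\Delta_F$ is 1-Lipschitz. So $y$ is a candidate
$$\text{whenever }\ \frac{\Delta_i}{e-\gamma}\le\rho\le\frac{\Delta_i}{1+\gamma},\qquad\text{and only if }\ \frac{\Delta_i}{e+\gamma}\le\rho\le\frac{\Delta_i}{1-\gamma}.$$
The first interval lies in $[1/(3n),2R]$. On a logarithmic axis, both intervals have length within $2\gamma$ of 1, and the scales are spaced $\gamma$ apart. Each scale carries $\gamma\nu$ reports of user $i$ in expectation. The expected number of that user's reports whose true position is a candidate is therefore $(1\pm3\gamma)\nu$. Each such position satisfies
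$$\|y-z_i\|\le2\gamma\Delta_i, \tag{4}$$
and projection onto $\mathbb B$ preserves this bound.

*False positions.* In units of $s_\rho$, every candidate lies within $e\sqrt d/(2\gamma)$ of a point of $F$. The unit cubes around the candidates are disjoint and lie in $k$ balls of radius $\frac{\sqrt d}2(e/\gamma+1)$. A ball of radius $b\sqrt d$ has volume at most $(b\sqrt{2\pi e})^d$. Hence a report has at most $K=k(6/\gamma)^d$ candidates.

Call a report *spoiled* if a candidate other than its true position passes. For a phantom, this means that any candidate passes. A false candidate of a user's report has the form $y+s_\rho j$ with $j\in\mathbb Z^d\setminus\{0\}$. Its test value is $U'/p-\langle\psi,j\rangle$, which is uniform modulo 1 over the choice of $\psi$. The test values of a phantom are also uniform. The candidates do not depend on $\psi$, so a report is spoiled with probability at most $K/p$.

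Let $\nu J$ be the expected number of spoiled reports given $\psi$. Then
$$\mathbb EJ\le2n\gamma|\mathcal R|K/p=4\gamma|\mathcal R|K\theta=\tilde O(\mathcal E).$$
By Markov's inequality, $J=\tilde O(\mathcal E)$ except with probability $\frac1{200(T+1)}$. Fix such a key $\psi$.

Now $Y$ is a Poisson process with intensity $\nu\mu$, where $\mu=\mu_0+\sum_i\mu_i$. The measure $\mu_0$ comes from spoiled reports. The measure $\mu_i$ comes from unspoiled reports of user $i$, and is supported on points satisfying (4). An unspoiled report is output exactly when its true position is a candidate. Hence
$$|\mu_0|\le J,\qquad|\mu_i|\le1+3\gamma,\qquad\sum_i(1-3\gamma-|\mu_i|)_+\le J. \tag{5}$$

*Expected cost.* For $y$ satisfying (4),
$$|\mathrm{dist}(y,C)^2-\mathrm{dist}(z_i,C)^2|\le2\gamma\,\mathrm{dist}(z_i,C)^2+3\gamma\Delta_i^2 .$$
Also $\sum_i\Delta_i^2\le\mathrm{cost}_Z(F)+1$, and squared distances in $\mathbb B$ are at most $4R^2$. Together with (5), this gives
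$$\Big|\int\mathrm{dist}(y,C)^2d\mu-\mathrm{cost}_Z(C)\Big|\le O(\gamma)\big(\mathrm{cost}_Z(C)+\mathrm{cost}_Z(F)+1\big)+8R^2J. \tag{6}$$

*Sampling error.* Take a $(1/n)$-net of $\mathbb B$ with at most $(3Rn)^d$ points. Apply (3) to the constant function 1, and to $\mathrm{dist}(\cdot,C)^2/(4R^2)$ for every set $C$ of at most $k$ net points. A union bound with $\tau=\tilde O(k)$ shows that, except with probability $\frac1{200(T+1)}$,
$$\Big|\nu^{-1}\mathrm{cost}_Y(C)-\int\mathrm{dist}(y,C)^2d\mu\Big|\le\gamma\int\mathrm{dist}(y,C)^2d\mu+\tilde O(k/\nu)$$
for all these $C$, and $|Y|/\nu\le2|\mu|+\tilde O(k/\nu)$.

Rounding an arbitrary $C$ to the net changes each squared distance by at most $4R/n$. Since $|\mu|\le2n+J$, the resulting error is $\tilde O(\mathcal E)$. Combining this with (6) proves the lemma. ∎

The next lemma is shared by Theorems 6 and 7.

**Lemma 9.** Fix a $(\chi,\lambda_{\mathcal V})$-center domain $\mathcal V$ with $\chi=O(1)$, independent of the reports and the public parameters. Suppose that it is either a subspace of dimension $O_\eta(\kappa)$, or a product of $\kappa$ finite sets, each of size $e^{O_\eta(L)}$. With probability at least $1-\omega/2$, the output of Algorithm 1 costs at most
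$$(1+O(\gamma+\chi))\,\alpha^4\beta_0\,\mathrm{OPT}+O(\alpha^2\lambda_{\mathcal V})+\tilde O(\mathcal E).$$

**Proof.**

*Step 1: reduction to the ideal protocol.* The number of reports is Poisson with mean at most $2n\bar\nu$. By the Chernoff bound, an abort has probability at most $\omega/10$.

Suppose that shares keep $b$ bits per coordinate. Condition on the public parameters and on each report's owner and header. The reports are then independent, and the shares of each are uniform on the set where their sum is a possible body. Truncating and refilling leaves the density unchanged on every dyadic cube of side $2^{-b}$ that lies inside this set.

For a phantom, every cube lies inside. For a user's report, moving within a cube changes each coordinate of the body by at most $S2^{-b}$, and hence each coordinate of the dither by at most $(d+2)pS2^{-b}$. The cube lies inside the set unless a dither coordinate is this close to $\pm1/2$. The total variation distance is thus at most $2(d+2)^2pS2^{-b}$ per report. With $b=\tilde O(1)$, its sum over all reports is at most $\omega/10$. From now on we analyze the ideal protocol.

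*Step 2: rounding to the domain.* If $\mathcal V$ is a subspace with projection $P$, put $\|x\|_*=\|Px\|$. If it is a product, let $\mathcal U_\ell$ be the set of unit vectors along differences of points of $\mathcal V_\ell$, and put
$$\|x\|_*^2=\sum_\ell\max_{u\in\mathcal U_\ell\cup\{0\}}\langle u,x\rangle^2 .$$
Both are seminorms bounded by $\|x\|$. If $\hat c$ is the point of $\mathcal V$ nearest to $\hat b$, then for every $x$,
$$\|\hat c-x\|^2\le18\,\mathrm{dist}(x,\mathcal V)^2+8\|\hat b-x\|_*^2. \tag{7}$$
For a subspace, this follows from Pythagoras' theorem. For a product, work in one block and let $c^\circ$ be the point nearest to $x$. If $\hat c\ne c^\circ$, let $u$ be the unit vector along $\hat c-c^\circ$. From $\|\hat b-\hat c\|\le\|\hat b-c^\circ\|$ we get $\|\hat c-c^\circ\|\le2\langle u,\hat b-c^\circ\rangle$. So $\|\hat c-x\|\le3\|x-c^\circ\|+2|\langle u,\hat b-x\rangle|$. Squaring and summing over blocks gives (7).

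By Hoeffding's inequality over the Hadamard signs, with probability at least $1-\omega/10$ we have $|\langle g_a,x_i\rangle|\le R$ and $|\langle g_a,u\rangle|\le R$ for all $a$, all $i$ and all $u\in\bigcup_\ell\mathcal U_\ell$. Fix such signs.

*Step 3: refinement.* Consider one trial. With probability at least $0.95$, all $z_i$ lie in $\mathbb B$, Lemma 1(1) holds for an optimal solution, and Lemma 1(2) holds. In particular, the optimum $\mathrm{OPT}_Z$ of $Z$ is at most $\alpha\,\mathrm{OPT}$. Each batch is independent of the set $F$ used to decode it. So, except with further probability $0.01$, Lemma 4 holds for the first $T$ batches and $J=\tilde O(\mathcal E)$ for the last.

Apply Lemma 4 to the new centers $F'$ and to an optimal solution for $Z$, which lies in $\mathbb B$. This gives
$$\mathrm{cost}_Z(F')\le(1+O(\gamma))\beta_0\,\mathrm{OPT}_Z+O(\gamma)\,\mathrm{cost}_Z(F)+\tilde O(\mathcal E).$$
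The initial cost is at most $nR^2$, and the factor $O(\gamma)$ is at most $1/2$. Summing the geometric series, after $T$ steps we have
$$\mathrm{cost}_Z(F)\le(1+O(\gamma))\,\alpha\beta_0\,\mathrm{OPT}+\tilde O(\mathcal E). \tag{8}$$

*Step 4: the induced assignment.* Let $V_j$ be the Voronoi cell of $f_j\in F$. Using the measures of the last batch, put $A_{ij}=\mu_i(V_j)$. By (4), if $A_{ij}>0$ then $\|z_i-f_j\|\le(1+4\gamma)\Delta_i$.

Divide $A$ by $1+3\gamma$, and give the missing mass of each row $i$ to the center nearest to $z_i$. The result $\bar A$ is stochastic. It satisfies $A\le(1+3\gamma)\bar A$ and $\Phi_Z(\bar A)\le(1+4\gamma)^2(\mathrm{cost}_Z(F)+1)$. By Lemma 1(2) and (8),
$$\Phi_X(A)\le(1+3\gamma)\Phi_X(\bar A)\le(1+O(\gamma))\,\alpha^2\beta_0\,\mathrm{OPT}+\tilde O(\mathcal E). \tag{9}$$

*Step 5: the means.* Condition on $\Pi$, $F$ and the last key. Put $o_j=\mu_0(V_j)$. The number $N_j$ of triples in $V_j$ is Poisson with mean $\nu(n_j+o_j)$. Given $N_j$, the triples are independent and identically distributed.

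Neither $a$ nor $U''$ affects whether a report is spoiled, whether it is output, or where it lands. So $a$ is uniform among both spoiled and unspoiled triples. An unspoiled triple of user $i$ has $v=\langle g_a,x_i\rangle+2RU''$, and hence $\mathbb E[vg_a]=x_i$. Every triple has $|v|\le2R$. For spoiled triples, Cauchy–Schwarz and $\mathbb E\,g_ag_a^\top=I$ therefore give $\|\mathbb E[vg_a]\|\le2R$.

It follows that the mean $b_j$ of $vg_a$ in cell $j$ satisfies $\|b_j-\bar x_j\|\le3Ro_j/(n_j+o_j)$. Hence
$$\sum_jn_j\|b_j-\bar x_j\|^2\le9R^2J .$$

Next, for $N_j\ge1$ we have $\mathbb E[\|\hat b_j-b_j\|_*^2\mid N_j]=\tilde O(\kappa)/N_j$. For a subspace, this holds because $\mathbb E\|vPg_a\|^2\le4R^2\,\mathrm{tr}P$. For a product, $|v\langle g_a,u\rangle|\le2R^2$, so Hoeffding's inequality bounds the contribution of each block by $O(R^4\log(2+|\mathcal U_\ell|))/N_j$.

Also $\mathbb E[\mathbf 1_{N_j\ge1}/N_j]\le2/(\nu n_j)$ and $\Pr[N_j=0]\le1/(\nu n_j)$. Therefore
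$$\mathbb E\sum_jn_j\big(\mathbf 1_{N_j\ge1}\|\hat b_j-\bar x_j\|_*^2+\mathbf 1_{N_j=0}\big)=\tilde O(J+k\kappa/\nu)=\tilde O(\mathcal E).$$
By Markov's inequality, (7) and Definition 2, with probability $0.99$,
$$\sum_jn_j\|c_j-\bar x_j\|^2\le18\chi(\Phi_X(A)+\mathrm{OPT})+18\lambda_{\mathcal V}+\tilde O(\mathcal E). \tag{10}$$

Records and centers lie in the unit ball, so (5) gives
$$(1-3\gamma)\,\mathrm{cost}_X(C)\le\sum_{i,j}A_{ij}\|x_i-c_j\|^2+4J .$$
By (1), (9) and (10), each trial satisfies, with probability at least $0.9$,
$$\mathrm{cost}_X(C)\le(1+O(\gamma+\chi))\,\alpha^2\beta_0\,\mathrm{OPT}+O(\lambda_{\mathcal V})+\tilde O(\mathcal E). \tag{11}$$

*Step 6: selection.* Fix a trial's solution $C$, which is independent of the evaluation batches. In one such batch, all $z_i$ and all points of $\Pi C$ lie in $\mathbb B$ with probability at least $0.99$. Lemma 1(1) and Lemma 4 then show that, with probability at least $0.9$,
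$$\frac{1-O(\gamma)}\alpha\,\mathrm{cost}_X(C)-\tilde O(\mathcal E)\le\nu^{-1}\mathrm{cost}_Y(F)\le(1+O(\gamma))\,\alpha\,\mathrm{cost}_X(C)+\tilde O(\mathcal E).$$
Except with probability $Qe^{-0.32Q}+10^{-Q}\le\omega/10$, all $Q$ medians obey these bounds and some trial satisfies (11). Selection then loses a factor $(1+O(\gamma))\alpha^2$ and an additive $\tilde O(\mathcal E)$. The failure probabilities from Steps 1, 2 and 6 total at most $4\omega/10$. ∎

**Proof of Theorem 6.** Apply Lemma 9 to the subspace of Lemma 2, which has dimension $t=O_\eta(\kappa)$ and $\chi=O(\gamma)$. The ratio is $(1+O(\gamma))\alpha^4\beta_0$. This is at most $(1+\eta)\beta_0$ in the fine setting, and it is $2^{O(1/\eta)}$ in the coarse setting. The additive error is $\tilde O(km/(\epsilon\sqrt r)+\mathcal E)$. Substituting $K$ and undoing the rescaling gives the stated bounds.

Party $\ell$ sends $r'm_\ell=\tilde O(rm_\ell)$ sketch entries and $\tilde O(1+n\nu)=\tilde O(M)$ shares, each of $\tilde O(1)$ bits. The server can list the at most $K$ lattice points within distance $e\rho$ of $F$ one coordinate at a time. All other steps outside $\mathcal A_0$ take polynomial time. ∎

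**Proof of Theorem 7.** Privacy follows by composing the local runs with Lemma 3. All local runs meet their guarantees with probability at least $1-\omega/10$. The sets $\mathcal V_\ell$ have size $e^{O_\eta(L)}$. By Lemma 9, it remains to show that $\mathcal V$ is a center domain with $\lambda_{\mathcal V}=O(S\lambda_{priv})$, where $\chi=O(\gamma)$ in (a) and $\chi=O(1)$ in (b).

Let $\mathrm{OPT}_\ell$ be the $k$-means optimum of $X^{(\ell)}$. Restricting a global solution to each block shows that $\sum_\ell\mathrm{OPT}_\ell\le\mathrm{OPT}$. Fix an assignment $A$ with row sums at most 2.

*Part (a).* Work within block $\ell$. Let $O_h$ be the optimum with $(k+1)^h$ centers. Since $O_1\le\mathrm{OPT}_\ell$, some $h\le1/\gamma$ has $O_h-O_{h+1}\le\gamma\,\mathrm{OPT}_\ell$. Let $\tilde x_i$ be the center nearest to $x_i$ in the $h$-th private solution. Then
$$D:=\sum_i\|x_i-\tilde x_i\|^2\le(1+\gamma)O_h+\lambda_{priv}.$$

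Put $u_j=n_j^{-1}\sum_iA_{ij}(x_i-\tilde x_i)$. Serve a fraction $A_{ij}/2$ of user $i$ from $\tilde x_i+u_j$, and the rest from $\tilde x_i$. This uses at most $(k+1)^{h+1}$ centers and costs $D-\frac12\sum_jn_j\|u_j\|^2$. That cost is at least $O_{h+1}$, so
$$\sum_jn_j\|u_j\|^2\le4\gamma\,\mathrm{OPT}_\ell+2\lambda_{priv}.$$

Now average $1/\gamma$ independent draws of $\tilde x_i$, choosing $i$ with probability $A_{ij}/n_j$. This average lies in $\mathcal V_\ell$ and has mean $\bar x_j-u_j$. Computing its expected squared distance to $\bar x_j$ gives
$$n_j\,\mathrm{dist}(\bar x_j,\mathcal V_\ell)^2\le n_j\|u_j\|^2+\gamma\sum_iA_{ij}\|\tilde x_i-\bar x_j\|^2 .$$
Summed over $j$, the last term is at most $\gamma(4D+2\Phi_{X^{(\ell)}}(A))$. Summing over $\ell$ gives $\chi=O(\gamma)$ and $\lambda_{\mathcal V}=O(S\lambda_{priv})$.

*Part (b).* By the triangle inequality,
$$\sum_jn_j\,\mathrm{dist}(\bar x_j,\mathcal V)^2\le2\Phi_X(A)+4\sum_i\mathrm{dist}(x_i,\mathcal V)^2\le2\Phi_X(A)+4\beta_{priv}\mathrm{OPT}+4S\lambda_{priv}.\qquad∎$$

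### A.3 Lower bound proof

We use the following theorem [27]. Alice holds $I_A\subseteq[N]$ and Bob holds $I_B\subseteq[N]$, with $|I_A\cap I_B|\le1$. Any public-coin protocol that decides whether the sets intersect, with error at most $1/3$, uses at least $c_0N$ bits. Here $c_0>0$ is an absolute constant.

**Proof of Theorem 8.** Suppose that party $\ell$ exchanges at most $B$ bits. Bob will simulate this party, and Alice will simulate the other parties and the server. Set
$$s=\Big\lfloor\frac{k-2}3\Big\rfloor\ge\frac k7,\qquad H=k-2-s\ge2s,\qquad b=\Big\lceil\frac{40\lambda}{s\Gamma}\Big\rceil,\qquad N=\Big\lfloor\frac n{3b}\Big\rfloor .$$
The hypotheses give $b\le281cn/k$. For small $c$, $N$ therefore exceeds both $100k$ and any fixed constant, and $N=\Omega(\min\{n,k\Gamma n/\lambda\})$. We show that $B=\Omega(N)$.

*The points.* By the Gilbert–Varshamov bound and $m-m_\ell\ge8\ln k$, there are sign vectors $u_0,\dots,u_H$ on Alice's attributes that pairwise differ in at least a quarter of the coordinates. On Bob's attributes, let $v_0=-\mathbf 1$ and $v_1=\mathbf 1$. For the ball, rescale all these vectors to norm $\Lambda/\sqrt2$. The points $(u_h,v_e)$ then have pairwise squared distance at least $\Gamma$.

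*The dataset.* A *block* consists of $b$ identical users. A block of type $(e,e')\in\{0,1\}^2$ with label $h\in[H]$ lies at $(u_{eh},v_{e'})$. Create the following blocks:

- for each $j\in[N]$, one block of type $(\mathbf 1_{j\in I_A},\mathbf 1_{j\in I_B})$;
- $N$ decoy blocks of type $(1,0)$;
- $s-1$ decoy blocks of type $(1,1)$.

Using public coins, give these blocks independent uniform labels and a uniformly random order. Then add one block at each of the $H+2$ *anchors* $(u_0,v_1),(u_0,v_0),(u_1,v_0),\dots,(u_H,v_0)$. This makes at most $3N$ blocks. Put all remaining users at $(u_0,v_0)$.

Each player can construct their own columns. There are at most $H+2+s=k$ distinct points, so $\mathrm{OPT}=0$.

*One run.* Call a point *covered* if some output center is at squared distance less than $\Gamma/4$ from it. A center covers at most one of the points $(u_h,v_e)$. An uncovered block costs at least $b\Gamma/4\ge10\lambda/s$.

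With probability at least $0.9$ the cost is at most $\lambda$, and so at most $s/10$ blocks are uncovered. In that event the anchors use at least $H+2-s/10$ centers. Hence at most $1.1s\le0.55H$ labels $h\in[H]$ have $(u_h,v_1)$ covered. Alice *flags* these labels if there are at most $0.55H$ of them, and otherwise flags none.

Given the dataset and the protocol's coins, the block of $j$ is uniform among the shuffled blocks of its type. There are two cases of interest.

- If $j\in I_A\cap I_B$, its type has $s$ blocks. Its label is flagged with probability at least $0.9\cdot0.9=0.81$.
- If $j\in I_A\setminus I_B$, its type has at least $N$ blocks. The expected total variation distance between their empirical label distribution and the uniform one is at most $\frac12\sqrt{H/N}\le0.05$. Its label is flagged with probability at most $0.6$.

*Amplification.* Repeat the construction and the protocol $\tau$ times independently. Alice keeps each $j\in I_A$ whose label was flagged in at least $0.7\tau$ runs. By Hoeffding's inequality, each $j$ is misclassified with probability at most $\zeta=e^{-\tau/50}$. So, with probability at least $0.9-\zeta$, she keeps at most $10\zeta N+1$ elements, including the common element if there is one.

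If the kept set is this small, she sends it to Bob, who checks whether it meets $I_B$. Otherwise they answer that the sets are disjoint. For a large enough constant $\tau$, this last exchange takes at most $c_0N/2$ bits and the error is at most $1/3$. Therefore $\tau B+c_0N/2\ge c_0N$, which gives $B=\Omega(N)$. ∎
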